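# The k-nearest neighbor affinity kernel in infinite dimension: spectral convergence and anomalous drift for near-Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affinity kernel of Dheeraj, Hwang, Lian and Saldutti uses $k$-nearest neighbor bandwidths to approximate the weighted Laplacian of a data distribution without knowing its intrinsic dimension. We determine what it computes when that dimension is infinite. The data law is a Gaussian measure on a Hilbert space, multiplied by a uniformly continuous density bounded above and away from zero. The covariance eigenvalues $\lambda_j$ decay regularly and at most exponentially, and $n^\epsilon\le k=o(n)$. We delete the rows and columns of a vanishing fraction of outliers, without which the low spectrum collapses to zero. Each eigenvalue, and each eigenspace in the degree-weighted norm, then converges to that of a weighted Laplacian whose drift is multiplied by an explicit constant $\beta\in[1,2]$. Exponential decay gives the intended value $\beta=1$. Polynomial decay, as for Brownian motion, gives $\beta=2$. The transition occurs at $\lambda_j=j^{-c\log j}$, where $\beta=2-e^{-1/(2c)}$. The constant can be estimated from the data by doubling $k$.

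## 1 Introduction

Curves, spectra and images are routinely treated as single data points. Such data need not have a finite intrinsic dimension, since each refinement of the resolution may reveal new directions of variation. Dimension reduction is applied to them all the same, so it matters what the standard methods compute there.

Laplacian eigenmaps and diffusion maps [2, 3] embed data by the low eigenvectors of a graph Laplacian. For samples with density $P$ on a $d$-dimensional manifold, the random walk of a fixed bandwidth kernel approximates $\Delta+2\nabla\log P\cdot\nabla$. Berry and Harlim [4] analyzed variable bandwidths, with an algorithm that needs $d$. To remove that need, Dheeraj, Hwang, Lian and Saldutti [1] proposed a reweighting of the self-tuned kernel of [5],

$$K_\sigma(x,y)=\frac{\exp\big(-|x-y|^2/\sigma(x)\sigma(y)\big)}{\sigma(x)\sigma(y)},\tag{1}$$

where $\sigma$ is the distance to the $k$th nearest neighbor. They gave evidence that its limit is $\Delta+\nabla\log P\cdot\nabla$ in every dimension, and left the convergence open.

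On manifolds, Cheng and Wu [6] proved pointwise and Dirichlet form convergence, and Cheng, Tan and Wu [7] improved the pointwise rate. Calder and García Trillos [8] proved spectral convergence for classical $k$-nearest neighbor graphs. Fixed bandwidth results now cover unions of manifolds [9] and, for the sampling error, spaces with coarse doubling and Poincaré inequalities [10]. The closest infinite-dimensional work is that of Zhong, Korolev and Thorpe [11] on Laplace learning for Gaussian data. We know of no published determination of the limit of (1) in infinite dimension.

Neither (1) nor its expected limit mentions $d$, and both make sense when $d=\infty$. One would therefore expect the same limit there. We show that this depends on how the number of visible dimensions grows as the scale shrinks. Under the assumptions of Section 2.1, and after removal of outliers, the limit has $\beta$ times the expected drift, where

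$$\beta=2-\lim_{s\to0}\frac{\nu(s\,\nu(s))}{\nu(s)},\qquad \nu(s)=\#\{j:\lambda_j\ge s\}.$$

When $\beta>1$, the limiting stationary law of the graph is singular with respect to the data law.

The main difficulty is to exclude spurious eigenvalues, because the bandwidth couples a diverging number of coordinates. Several of our tools are borrowed. The saddle point analysis of Gaussian balls goes back to Sytaya [12]. We cut the edge measure into pieces comparable to product measures, in the spirit of Eldan [13], and apply Gross's inequality [14] to each piece. The passage from energies to eigenvalues follows [15], and the sampling argument combines ideas from [16, 17, 18].

Section 2 states the theorem and analyzes the bandwidth. Section 3 gives the algorithm and explains the removal of outliers. Section 4 treats examples. The two appendices complete the proof.

## 2 Convergence analysis

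### 2.1 Main theorem

Identify the Hilbert space with $\ell^2$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be summable. Let $\gamma_b$ be the law of independent coordinates $x_j\sim\mathcal N(0,\lambda_j/b)$, and put $\gamma=\gamma_1$. The data are $n$ independent samples from a probability measure $\mu=p\gamma$, where $p$ is uniformly continuous and $0<p_-\le p\le p_+$. We assume the following about $\nu(s)=\#\{j:\lambda_j\ge s\}$ as $s\to0$.

- **(A1)** For some $\alpha\in[0,1)$, $\nu(us)/\nu(s)\to u^{-\alpha}$ for every $u>0$.
- **(A2)** The limit $\theta=\lim\nu(s\nu(s))/\nu(s)\in[0,1]$ exists.
- **(A3)** $\lambda_j\ge e^{-Cj}$ for some $C$.

If $\alpha>0$, then (A2) holds automatically with $\theta=0$.

Put $\beta=2-\theta$, and let $\mu_\beta$ be the probability measure proportional to $p^\beta\gamma_\beta$. A *test function* is a smooth function of finitely many coordinates that is bounded together with its derivatives. The form $\frac14\int|\nabla f|^2d\mu_\beta$, closed from test functions in $L^2(\mu_\beta)$, defines an operator $-\frac14\Delta_\beta$. For smooth $p$,

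$$\Delta_\beta=\sum_j\Big[\partial_j^2+\beta\Big(\partial_j\log p-\frac{x_j}{\lambda_j}\Big)\partial_j\Big].$$

The operator sought in [1] is $\Delta_1$. The factor $\frac14$ is the usual constant of the Gaussian kernel.

For $p=1$, the eigenfunctions are Hermite polynomials and the eigenvalues are $\frac\beta4\sum_jq_j/\lambda_j$, over finitely supported sequences of nonnegative integers. Since $p$ is bounded above and below, the spectrum is always discrete. Write it as $0=\Lambda_1<\Lambda_2\le\cdots$, with eigenprojections $P_\Lambda$.

Let $\sigma_i$ be the distance from the $i$th sample to its $k$th nearest neighbor. Let $W$ be the matrix of (1), $D$ its diagonal matrix of row sums, and $\Sigma=\operatorname{diag}(\sigma_i)$. The matrix of [1] is

$$\mathbf L=\Sigma^{-2}(\mathrm{Id}-D^{-1}W).$$

Let $\mathbf L_I$ be its principal submatrix on $I=\{i:\sigma_i\le A\operatorname{median}(\sigma)\}$. It is self-adjoint for

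$$\langle u,v\rangle_n=\frac1{\operatorname{Vol}(k)}\sum_{i\in I}\sigma_i^2D_{ii}u_iv_i,\qquad \operatorname{Vol}(k)=\sum_{i\in I}\sigma_i^2D_{ii}.$$

Denote its eigenvalues by $\Lambda^{(n)}_1\le\Lambda^{(n)}_2\le\cdots$ and orthonormal eigenvectors by $u_1,u_2,\dots$.

**Theorem 1.** *Assume (A1)–(A3). There is $A_*$, depending only on $(\lambda_j)$, with the following property. Fix $A\ge A_*$ and $\epsilon>0$, and let $n\to\infty$ with $k\ge n^\epsilon$ and $k/n\to0$. Then $|I|/n\to1$ and the following limits hold, all in probability.*

1. *$\Lambda^{(n)}_\ell\to\Lambda_\ell$ for every $\ell$.*
2. *For every test function $\phi$ and every eigenvalue $\Lambda$,*
$$\langle\phi,\phi\rangle_n\to\int\phi^2d\mu_\beta,\qquad\sum_{\ell:\Lambda_\ell=\Lambda}\langle u_\ell,\phi\rangle_n^2\to\|P_\Lambda\phi\|_{L^2(\mu_\beta)}^2.$$
3. *$\operatorname{Vol}(2k)/\operatorname{Vol}(k)\to2^{2-\beta}$.*

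*Proof.* Appendix A treats the continuous operator, and Appendix B controls the sampling error. ∎

For a simple eigenvalue with normalized eigenfunction $f_\ell$, part 2 says that, after a choice of sign, $\|u_\ell-\phi\|_n\to\|f_\ell-\phi\|_{L^2(\mu_\beta)}$ for all test functions. This form of convergence is needed because $\mu_\beta\perp\mu$ when $\beta\ne1$.

### 2.2 The k-nearest neighbor bandwidth in infinite dimension

Define

$$\Phi(s)=\sum_j\log\Big(1+\frac{\lambda_j}s\Big),\quad N(s)=\sum_j\frac{\lambda_j}{\lambda_j+s},\quad\omega_j(s)=\frac{\lambda_js}{(\lambda_j+s)^2},\quad\Omega(s)=\sum_j\omega_j(s),$$

$$Q_s(x)=\sum_j\frac{x_j^2}{\lambda_j+s},\qquad R_s(x)=\sum_j\frac{s\,x_j^2}{(\lambda_j+s)^2}.$$

The derivatives of $\Phi,N,Q_s$ in $\log s$ are $-N,-\Omega,-R_s$. Gaussian integration gives

$$\int e^{-|x-y|^2/2s}d\gamma(y)=e^{-(\Phi(s)+Q_s(x))/2},\qquad\iint e^{-|x-y|^2/2s}d\gamma\,d\gamma=e^{-\Phi(s/2)/2}.\tag{2}$$

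We have $N(s)=\int_0^\infty\nu(su)(1+u)^{-2}du$. The standard theorems on regular variation [19] therefore give $N(s)\sim c_\alpha\nu(s)$ with $c_0=1$, and $\Omega(s)/N(s)\to\alpha$. If $\alpha>0$, they also give $\Phi(s)\sim N(s)/\alpha$.

**Definition 2.1.** Put $m=k/(np_+)$ and $L=\log(1/m)$. Define radii $r\le\rho$ by

$$\gamma(B(x,r(x)))=m,\qquad\mu(B(x,\rho(x)))=k/n.$$

Let $s(x)$ solve

$$Q_s(x)-R_s(x)+\Phi(s)-N(s)=2L.\tag{3}$$

Set $d(x)=r(x)^2/s(x)$, $s_0=s(0)$, $N=N(s_0)$ and $t_0=s_0N$.

The left side of (3) decreases from $\infty$ to $0$. Its derivative in $\log s$ is $-2v$, where

$$v=\tfrac12\big(N(s)-\Omega(s)\big)+\sum_j\frac{s\lambda_jx_j^2}{(\lambda_j+s)^3}.$$

Thus $s(x)$ is well defined, and $s(x)\ge s_0$. Both radii are 1-Lipschitz. The radius $r$ is convex because $\gamma$ is log-concave. As $m\to0$, we have $N\to\infty$, $t_0\to0$ and

$$t_0N(t_0)\to0,\qquad N(t_0)/N\to\theta,\qquad\Omega(t_0)=o(N),\qquad\theta\,\Omega(s_0)=o(N).\tag{4}$$

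Markov's inequality in (2) gives, for all $x$ and $s$,

$$r(x)^2/s\ge Q_s(x)+\Phi(s)-2L.\tag{5}$$

Taking $s=s_0$ shows that $r^2\ge t_0$ everywhere.

**Proposition 2.** *Fix $A$. As $m\to0$, the following hold uniformly over $x$ with $r(x)\le A\sqrt{t_0}$, where $s=s(x)$.*

- *(a) $Q_{s_0}(x)\le CN$, $s\asymp s_0$, and $N(s)\le d(x)\asymp N$.*
- *(b) $d(x)=N(s)+R_s(x)+\log N+O(1)$.*
- *(c) For $c$ in a compact subset of $(0,\infty)$, the ball about $x$ of $\gamma$-mass $cm$ has radius $r(x)\exp\big((\log c+o(1))/d(x)\big)$.*
- *(d) Uniformly in $j$,*
$$\partial_j\log r(x)=\frac{(1+o(1))\,x_j}{d(x)(\lambda_j+s)},\qquad|\partial_j\log s(x)|\le\frac{C|x_j|}{N(\lambda_j+s_0)}.$$

*Proof.* Inequality (5) at $s_0$ bounds $Q_{s_0}(x)$. At $s(x)$ it gives $d(x)\ge N(s)+R_s(x)$, so $sN(s)\le A^2s_0N$. The function $sN(s)$ is increasing and regularly varying with positive index. This proves (a), and shows that $v\asymp N$.

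Let $Y$ have law proportional to $e^{-|x-y|^2/2s}\gamma(dy)$. The variable $|Y-x|^2/2s$ has mean $\frac12(N(s)+R_s(x))$ and variance $v$. Let $q$ and $\varphi$ be its density and characteristic function after centering. By (2) and (3),

$$\gamma(B(x,\varrho))=m\int_{-\infty}^ze^wq(w)\,dw\quad\text{when }\varrho^2/s=N(s)+R_s(x)+2z.$$

The variable is a sum of independent squared Gaussians, and at least $cN$ of the $\lambda_j$ exceed $s$. The product formula for $\varphi$ gives

$$|\varphi(u)|\le(1+u^2/4)^{-cN},\qquad|(\log\varphi)'''(u)|\le3v.$$

By Fourier inversion, $\sqrt v\,q(\sqrt v\,\cdot)$ converges uniformly to the standard normal density. Hence $\gamma(B(x,\varrho))\sim me^z/\sqrt{2\pi v}$, uniformly for $|z|\le N^{1/4}$. This proves (b) and (c).

For (d), use Laplace inversion along $\operatorname{Re}\zeta=1/s$:

$$\gamma(B(x,\varrho))=\frac1{2\pi i}\int e^{\zeta\varrho^2/2}\prod_j(1+\zeta\lambda_j)^{-1/2}\exp\Big(-\frac{\zeta x_j^2}{2(1+\zeta\lambda_j)}\Big)\frac{d\zeta}\zeta.$$

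Implicit differentiation, with the contour fixed, shows that $r$ is $C^1$ and

$$\partial_jr^2=2x_j\,\frac{\int\frac s{s+\lambda_j-iu\lambda_j}\,\varphi(u)e^{-iuz}du}{\int\varphi(u)e^{-iuz}du},\qquad z=O(\log N).$$

The denominator is $2\pi q(z)\ge cN^{-1/2}$, while $\int|u\varphi(u)|\,du\le C/N$. This gives the first formula. Differentiating (3) gives $\partial_j\log s=\lambda_jx_j/\big(v(\lambda_j+s)^2\big)$, and hence the second. ∎

Here is the heuristic behind $\beta$. By (c), multiplying the local density by $P$ lowers each bandwidth by the factor $P^{-1/d}$, where $d$ counts the dimensions visible at scale $s_0$. The exponent $H=|x-y|^2/\sigma(x)\sigma(y)$ is typically half the number of dimensions visible at the larger scale $t_0$. The kernel is thus multiplied by $P^{-2H/d}\approx P^{-\theta}$. In finite dimension the two counts agree, and one of the two factors of $P$ in the edge density cancels. In general $P^{2-\theta}$ remains.

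## 3 Implementation

### 3.1 Algorithm

1. Compute the $\sigma_i$, the full matrix $W$ and its row sums $D$.
2. Form the symmetric conjugate $\Sigma^{-2}-S^{-1}WS^{-1}$ of $\mathbf L$, where $S=\Sigma D^{1/2}$.
3. Delete the rows and columns outside $I$, without recomputing $D$.
4. Multiply the low eigenvectors by $S^{-1}$ to obtain the embedding.
5. Report $\hat\beta=2-\log_2\big(\operatorname{Vol}(2k)/\operatorname{Vol}(k)\big)$.

Under the assumptions of Theorem 1, $\hat\beta\to\beta$. The user can therefore tell which operator was computed without estimating the covariance.

### 3.2 The role of outliers

**Proposition 3.** *Under the assumptions of Theorem 1, the $\ell$th smallest eigenvalue of the full matrix $\mathbf L$ tends to zero in probability, for every fixed $\ell$.*

*Proof.* With probability tending to one, at least $\ell$ samples have first coordinate above $\sqrt{2\lambda_1(1-\epsilon/4)\log n}$, and fewer than $n^\epsilon$ have it above $\sqrt{2\lambda_1(1-\epsilon/2)\log n}$. The former samples have $\sigma_i^2\ge c\log n$. Any vector supported on them has Rayleigh quotient at most $2/(c\log n)$. ∎

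## 4 Application to random functions

**Finite smoothness.** If $\lambda_j\sim cj^{-a}$ with $a>1$, then $\alpha=1/a$ and $\beta=2$. The drift is doubled, just as for a fixed bandwidth on a manifold. For Brownian paths in $L^2[0,1]$, we have $\lambda_1=4/\pi^2$. The second graph eigenvalue tends to $\pi^2/8$, whereas the finite-dimensional formula predicts $\pi^2/16$.

**Exponential decay.** If $\lambda_j=\exp(-cj^b)$ with $0<b\le1$, then $\nu(s)\sim(c^{-1}\log(1/s))^{1/b}$ and $\beta=1$. The kernel recovers the intended operator, although the data have infinite dimension.

**The transition.** If $\lambda_j=j^{-c\log j}$, then $\log\nu(e^{-u})=\sqrt{u/c}+o(1)$. Hence $\alpha=0$ and

$$\log\theta=\lim_{u\to\infty}\left(\sqrt{\frac{u-\sqrt{u/c}}c}-\sqrt{\frac uc}\right)=-\frac1{2c}.$$

Every $\beta\in(1,2)$ therefore occurs.

## 5 Conclusion

For the measures and the range of $k$ considered here, the kernel of [1] with outliers removed recovers the weighted Laplacian of the data law exactly when $\nu(s\nu(s))\sim\nu(s)$. Otherwise it converges to a different, explicit operator, and changing $k$ within that range does not help.

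We prove no convergence rate, and we expect slow convergence because $N=O(\log n)$. The theorem does not cover superexponential decay, irregular spectra or sparsified versions of $W$.

## References

1. A. Dheeraj, I. Hwang, T. Lian, J. Saldutti. Local affinity construction for dimension reduction methods. DOmath report, Duke University, 2018.
2. M. Belkin, P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. *Neural Comput.* 15, 2003.
3. R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.
4. T. Berry, J. Harlim. Variable bandwidth diffusion kernels. *Appl. Comput. Harmon. Anal.* 40, 2016.
5. L. Zelnik-Manor, P. Perona. Self-tuning spectral clustering. *NIPS*, 2004.
6. X. Cheng, H.-T. Wu. Convergence of graph Laplacian with kNN self-tuned kernels. arXiv:2011.01479.
7. X. Cheng, Y. Tan, N. Wu. Improved convergence rate of kNN graph Laplacians: differentiable self-tuned affinity. arXiv:2410.23212.
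8. J. Calder, N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. arXiv:1910.13476.
9. L. Bungert, D. Slepčev. Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458.
10. V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.
11. Z. Zhong, Y. Korolev, M. Thorpe. Large data limits of Laplace learning for Gaussian measure data in infinite dimensions. arXiv:2601.14515.
12. G. N. Sytaya. On some asymptotic representations of the Gaussian measure in a Hilbert space. *Theory of Stochastic Processes* 2, 1974.
13. R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28, 2018.
14. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.
15. N. García Trillos, D. Slepčev. A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.* 45, 2018.
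16. V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 2000.
17. M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.* 164, 1999.
18. J. Tropp. Norms of random submatrices and sparse approximation. *C. R. Math.* 346, 2008.
19. N. Bingham, C. Goldie, J. Teugels. *Regular Variation.* Cambridge University Press, 1987.

## Appendix A Proof of the limiting operator

All limits in this appendix are as $m\to0$, and constants do not depend on $m$. Write

$$\mathcal X_A=\{\rho\le A\sqrt{t_0}\},\qquad Z_0=e^{-\Phi(t_0/4)/2}.$$

### A.1 Large bandwidths are rare

**Lemma 4.** *There is $A_0$, depending only on $(\lambda_j)$, such that $\gamma(\mathcal X_{A_0}^c)\le e^{-cN}$ for small $m$, and such that the following holds for each fixed $A'$ and small $m$. If $\tilde\rho$ is 1-Lipschitz and $\sqrt{t_0}\le\tilde\rho\le\rho$, then*

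$$\iint_{\tilde\rho(x)\le A'\sqrt{t_0},\ \tilde\rho(y)>A_0\sqrt{t_0}}e^{-|x-y|^2/\tilde\rho(x)\tilde\rho(y)}d\gamma\,d\gamma\le t_0^2Z_0.\tag{6}$$

*Proof.* Put $G(u)=\Phi(s_0)-\Phi(s_0u)\le N\log u$ for $u\ge1$, and $C_0=2\log(2p_+/p_-)$. Under the tilted law in the proof of Proposition 2, for any $s$, the ball of squared radius $2s(N(s)+R_s(x))$ about $x$ has probability at least $1/2$. Its $\gamma$-mass is thus at least $\frac12e^{-(\Phi(s)+Q_s(x))/2}$. Since $2L=\Phi(s_0)-N$, we obtain

$$Q_{s_0u}(x)\le G(u)-N-C_0\quad\Longrightarrow\quad\rho(x)^2\le2t_0u(1+\log u).\tag{7}$$

We also have $\int e^{Q_s/4}d\gamma\le e^{N(s)/2}$ and $G(u)/N\to\int_1^uw^{-\alpha-1}dw$. Because $\alpha<1$, a large fixed $u$ satisfies

$$\tfrac14(G(u)-N-C_0)-\tfrac12N(s_0u)\ge cN.$$

Markov's inequality proves the first assertion. If $\alpha>0$, this also proves (6), since $\Phi(t_0/4)$ and $\log(1/t_0)$ are $o(N)$.

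Now let $\alpha=0$. Split the integral into blocks

$$\tilde\rho(x)/\sqrt{t_0}\in[u_1,2u_1),\qquad\tilde\rho(y)/\sqrt{t_0}\in[u_2,2u_2),$$

where $1\le u_1\le A'$ and $u_2\ge A_0/2$ are powers of two. By (7), each block lies in

$$Q_{s_0}(x)\ge G(u_1^{3/2})-C_1N,\qquad Q_{s_0}(y)\ge G(u_2^{3/2})-C_1N,$$

with $C_1$ absolute. Gaussian integration gives

$$\iint\exp\Big(-\frac{|x-y|^2}{4u_1u_2t_0}+\frac38\big(Q_{s_0}(x)+Q_{s_0}(y)\big)\Big)d\gamma\,d\gamma\le4^Ne^{-\Phi(t_0u_1u_2)/2}.$$

Suppose $u_2\le N^2$. The function $N(\cdot)$ decreases, and $t_0w\ge s_0w^{3/2}$ for $w\le N^2$. Therefore

$$\Phi(t_0)-\Phi(t_0u_1u_2)\le\sum_{i=1}^2\int_1^{u_i}N(t_0w)\frac{dw}w\le\frac23\sum_{i=1}^2G(u_i^{3/2}).$$

The block contributes at most $Z_0\exp\big(C_2N-G(u_2^{3/2})/24\big)$, with $C_2$ absolute. There are $O(\log N)$ such blocks, and $G(u_2^{3/2})\ge N\log(A_0/2)$ for small $m$.

If $u_2>N^2$, the Lipschitz property gives $|x-y|^2/\tilde\rho(x)\tilde\rho(y)\ge u_2/4A'$. Use this bound for half of the exponent, and (2) for the other half. The block contributes at most $Z_0(8A'u_2)^{N/2}e^{-u_2/8A'}$. These terms sum to at most $Z_0e^{-cN^2}$.

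Finally, $\nu(s_0)\le2N$ and (A3) give $t_0\ge e^{-CN}$. A large $A_0$ now yields (6). ∎

### A.2 A reference chain

Fix $A\ge A_0$. Put

$$\mathcal X=\mathcal X_A\subset\mathcal Y=\{r\le A\sqrt{t_0}\},\qquad\bar r=\min(r,3A\sqrt{t_0}),$$

$$t(x,y)=\tfrac12\bar r(x)\bar r(y),\qquad H=\frac{|x-y|^2}{2t},\qquad\Pi=Z^{-1}e^{-H}\gamma\otimes\gamma,$$

where $Z$ makes $\Pi$ a probability measure. Let $\pi$ be its marginal, $E$ its expectation, and $E_x,P_x$ the conditional expectation and probability given $x$.

We have $t_0/2\le t\le Ct_0$, so $Z\ge Z_0$. Restricting the integral to $x\in\mathcal X$ and $y\in B(x,r(x))$ also gives $Z\ge cm$.

Let $M(x)=N(t_0)+Q_{t_0}(x)$. It is $O(N)$ on $\{r\le3A\sqrt{t_0}\}$. Gaussian integration shows that

$$\int e^{-H}d\gamma(y)\ge e^{-\Phi(t_0)/2-CM(x)},\qquad\int e^{-H/2+Q_{t_0}(y)/4}d\gamma(y)\le e^{-\Phi(t_0)/2+CN(t_0)}.$$

Consequently,

$$E_xe^{H/2+Q_{t_0}(y)/4}\le e^{CM(x)},\qquad Ee^{H/2+Q_{t_0}(y)/4}\le e^{CN(t_0)}.\tag{8}$$

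In particular, each fixed $L^q$ norm of $H+Q_{t_0}(y)$ is $O(M(x))$ under $P_x$ and $O(N(t_0))$ under $\Pi$.

For smooth $\psi$ with polynomially bounded derivatives, integration by parts in $y_j$ gives

$$E_x\Big[\psi\,\frac{y_j-x_j}t\Big]=E_x[\partial_{y_j}\psi-\psi F_j],\qquad F_j=\frac{y_j}{\lambda_j}-H\,\partial_j\log\bar r(y).\tag{9}$$

By Proposition 2, $|F_j|\le C(1+H/N)|y_j|/\lambda_j$.

Call a sequence $f=f_m$ *slow* if $f$ vanishes outside $\mathcal Y$, $\|f\|_\pi=1$, and $E(f(x)-f(y))^2=O(t_0)$. The normalized indicator of $\mathcal X$ is slow, by (6) with $\tilde\rho=\min(\rho,3A\sqrt{t_0})$. For a slow sequence, set

$$\Pi_f=f(x)^2\Pi,\qquad g(x)=E_xf(y),\qquad V(x)=E_x(f(y)-f(x))^2.$$

Then $\|f-g\|_\pi^2\le\int Vd\pi=O(t_0)$. Exchanging $x$ and $y$ changes $\Pi_f$ by $o(1)$ in total variation.

**Lemma 5.** *If $r(x)<3A\sqrt{t_0}$, then for every $J\ge0$,*

$$\sum_{j>J}\lambda_j(\partial_jg(x))^2\le C\frac{V(x)}{t_0}\Big(\sum_{j>J}\lambda_j+t_0M(x)\Big).$$

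*Proof.* We have $\partial_jg=-\operatorname{Cov}_x(f(y),\partial_{x_j}H)$. Put $e_j=E_x[(y_j-x_j)^2/t]$. Proposition 2 and (8) give

$$\sum_{j>J}\lambda_jE_x(\partial_{x_j}H)^2\le\frac C{t_0}\sum_{j>J}\lambda_je_j+\frac CNE_xH^2\le\frac C{t_0}\sum_{j>J}\lambda_je_j+CM(x).$$

By (9) with $\psi=y_j-x_j$ and Young's inequality,

$$\lambda_je_j\le\lambda_j+\tfrac12(\lambda_j+t_0)e_j+Ct_0\,E_x\frac{(1+H/N)^2y_j^2}{\lambda_j+t_0}.$$

Sum over $j>J$, using $\sum e_j=2E_xH$ and (8). Cauchy–Schwarz in the covariance finishes the proof. ∎

### A.3 The length of a typical edge

**Lemma 6.** *There are $\delta_m\to0$ such that*

$$\mathcal G=\{(x,y)\in\mathcal Y^2:|2H/N-\theta|\le\delta_m\}$$

*satisfies $\Pi_f(\mathcal G)\to1$ for every slow sequence.*

*Proof.* For fixed $\delta>0$, we have $\sum_{\lambda_j\ge\delta t_0}t_0/\lambda_j\le4\Omega(\delta t_0)/\delta=o(N)$. Let $\delta\to0$ so slowly that $J=\nu(\delta t_0)$ satisfies

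$$J/N\to\theta,\qquad\sum_{j\le J}t_0/\lambda_j=o(N),\qquad\delta t_0/s_0\to\infty.$$

Put $U(x)=\frac12\sum_{j\le J}x_j^2/\lambda_j$, which is $O(N)$ on $\mathcal Y$. Since $\Pi_f(\mathcal Y^2)\to1$ and $\Pi_f$ is asymptotically symmetric, it suffices to show, for each $\delta'>0$, that

$$\sup_{x\in\mathcal Y}P_x\big(y\in\mathcal Y,\ U(y)\ge U(x),\ |2H-J|>\delta'N\big)\to0.\tag{10}$$

Condition also on $y_{>J}$, and assume that the event is still possible. Proposition 2(a) then gives $|x_{>J}-y_{>J}|^2=o(t_0N)$. Write $y=y^0+z$, where $y^0=(x_{\le J},y_{>J})$ and $z\in\mathbb R^J$. Put $t^0=t(x,y^0)$. The conditional density of $z$ is proportional to $e^{-H-U(y)}$.

*The normalizing integral.* By convexity of $r$, we have $t\ge t^0$ on a half-space bounded by a hyperplane through $z=0$. If $z\sim\mathcal N(0,t^0\mathrm{Id})$, then $U(z)=o(N)$ in probability, and hence $U(y)-U(x)=o(N)$ in probability. Therefore

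$$\int e^{-H-U(y)}dz\ge(2\pi t^0)^{J/2}e^{-U(x)-o(N)}.$$

*The integral over the event.* Put $u=U(y)-U(x)\in[0,CN]$, $s=s(y)$ and $s'=se^{-2u/N(s)}$. Then

$$Q_{s'}(y^0)\ge Q_s(y)-2u-o(N),\qquad\Phi(s')\ge\Phi(s)+2u.$$

By (3), (5) and Proposition 2(b), $r(y^0)^2/s'\ge(1-o(1))d(y)$. Thus $t/t^0\le(1+o(1))e^{u/N(s)}$. Since $J\le(1+o(1))N(s)$, it follows that

$$e^{-u}\le(t^0/t)^{J/2}e^{o(N)}.$$

Partition the event according to $h=\lfloor H\rfloor$ and the value of $t$ up to a factor of two. The latter has boundedly many possibilities, but we refine it to a factor $1+1/N$, which gives $O(N)$ possibilities. Each piece lies in a ball of volume at most $C(4\pi et(h+1)/J)^{J/2}$. The conditional probability is therefore at most

$$e^{o(N)}\sum_{|2h-J|\ge\delta'N-2}e^{-h}\big(2e(h+1)/J\big)^{J/2}.$$

Since $J=O(N)$, this is at most $e^{-cN}$. All the estimates are uniform, so (10) follows. ∎

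### A.4 Comparison with a Gaussian measure

For a function of $(x,y)$, define

$$|\nabla F|_*^2=\sum_j\Big[\lambda_j(\partial_{x_j}F+\partial_{y_j}F)^2+\min(\lambda_j,t_0)(\partial_{x_j}F-\partial_{y_j}F)^2\Big].$$

Consider the five statistics

$$\Xi=\big(\log r(x),\ \log r(y),\ \log s(x),\ \log s(y),\ H/N\big).$$

Where $r(x),r(y)\le2A\sqrt{t_0}$ and $H\le N$, Proposition 2 gives $|\nabla\Xi|_*\le C/\sqrt N$. Also $|\nabla\sqrt{Q_{t_0}(x)}|_*\le C$ everywhere.

Fix $z^\circ\in\mathcal G$. Let $r_i,s_i,d_i$ be the values of $r,s,d$ at its two points, and put $h=H(z^\circ)$, $t^\circ=r_1r_2/2$ and $a_i=h/d_i$. Since $d_i\ge N(s_i)$, we have $a_i\le\theta/2+o(1)<3/4$. Define the probability measure

$$\Gamma[z^\circ]\propto\exp\Big(-\frac{|x-y|^2}{2t^\circ}+\frac{a_1}2Q_{s_1}(x)+\frac{a_2}2Q_{s_2}(y)\Big)\gamma\otimes\gamma.$$

Under it, the pairs $(x_j,y_j)$ are independent centered Gaussians. Put $b_{ij}=1-a_i\lambda_j/(\lambda_j+s_i)\in[\frac14,1]$. Then

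$$\eta_{1j}:=\frac{\operatorname{Var}x_j}{\lambda_j}=\Big(b_{1j}+\frac{b_{2j}}{1+b_{2j}t^\circ/\lambda_j}\Big)^{-1},\qquad\eta_{0j}:=\frac{\operatorname{Var}(x_j-y_j)}{t^\circ}=\Big(1+\frac{t^\circ}{\lambda_j}\frac{b_{1j}b_{2j}}{b_{1j}+b_{2j}}\Big)^{-1}.\tag{11}$$

The formula for $\eta_{2j}=\operatorname{Var}y_j/\lambda_j$ is symmetric. The Gaussian Poincaré and logarithmic Sobolev inequalities [14] give

$$\operatorname{Var}_\Gamma F+\operatorname{Ent}_\Gamma(F^2)\le C\int|\nabla F|_*^2d\Gamma.\tag{12}$$

**Lemma 7.** *For fixed $K$, the function $\log(d\Pi/d\Gamma[z^\circ])$ has oscillation at most $C_K$ on $\{|\Xi-\Xi(z^\circ)|\le K/\sqrt N\}$.*

*Proof.* Regard $Q_s(x)+\Phi(s)-r(x)^2/s$ as a function of $\log s$. At $s(x)$, its value is $2L-\log N+O(1)$ and its derivative is $O(\log N)$. Nearby, its second derivative is $O(N)$. Hence

$$Q_{s_1}(x)=r(x)^2/s_1+\text{const}+O_K(1),$$

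and likewise for $y$. Put $u_1=r(x)/r_1$ and $u_2=r(y)/r_2$. Up to a constant and $O_K(1)$, the logarithmic density is

$$H(u_1u_2-1)-\frac h2(u_1^2+u_2^2)=(H-h)(u_1u_2-1)-\frac h2(u_1-u_2)^2-h.$$

The first two terms on the right are $O(K^2)$. ∎

Call $z^\circ\in\mathcal G$ *$K$-consistent* if $\Gamma[z^\circ]$ gives mass at least $1/K$ to the set in Lemma 7.

**Lemma 8.** *The values of $\Xi$ at any two $K$-consistent points differ by at most $C_K/\sqrt N$. At such points, $a_i\to\theta/2$.*

*Proof.* Under $\Gamma[z^\circ]$, the quadratic forms $|x-y|^2/t^\circ$, $Q_{s_i}-R_{s_i}$ and $R_{s_i}$ have variance $O(N)$. Each is therefore within $O_K(\sqrt N)$ of its mean somewhere in the set of Lemma 7. By (3) and Proposition 2(b), the following hold up to $O_K(\sqrt N)$:

$$2h=\sum_j\eta_{0j},\qquad d_i=N(s_i)+\sum_j\omega_j(s_i)\eta_{ij},\qquad2L=\Phi(s_i)-N(s_i)+\sum_j\frac{\lambda_j^2\eta_{ij}}{(\lambda_j+s_i)^2}.\tag{13}$$

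If $\alpha=0$, the second equation gives $d_i\sim N$, so $a_i\to\theta/2$. If $\alpha>0$, then $a_i\to0=\theta/2$.

Take two such points, with primes marking the second. Let $\delta=|\Xi-\Xi'|$ and $\delta_a=\max_i|a_i-a_i'|\le C\delta$. All the scales are comparable, so (11) gives

$$|\eta_{0j}-\eta_{0j}'|\le C\omega_j(t_0)\delta,\qquad|\eta_{ij}-\eta_{ij}'|\le C\big(\delta_a+(\theta+o(1))\omega_j(s_0)\delta+\omega_j(t_0)\delta\big).$$

Write $\varepsilon$ for any quantity bounded by $o(1)\delta+C_K/\sqrt N$. By (4), the first equation of (13) gives $|h-h'|\le N\varepsilon$. The second gives $|d_i-d_i'|\le C\Omega(s_0)\delta+C_K\sqrt N$. Since $\theta\Omega(s_0)=o(N)$, these two bounds imply $\delta_a\le\varepsilon$.

In the third equation, changing $\eta$ to $\eta'$ now changes the right side by at most $N\varepsilon$. For fixed $\eta$, its derivative in $\log s_i$ is at most $-(N(s_i)-\Omega(s_i))\le-cN$. Hence $|\log(s_i/s_i')|\le\varepsilon$.

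Returning to the second equation gives $|d_i-d_i'|\le N\varepsilon$. Since $r_i^2=s_id_i$, we conclude that $\delta\le o(1)\delta+C_K/\sqrt N$. ∎

**Lemma 9.** *There are points $z^*\in\mathcal G$, $K_0$-consistent for some fixed $K_0$, such that*

$$\Theta=\min\big(\sqrt N\,|\Xi-\Xi(z^*)|,\ N^{1/4}\big)+\sqrt{Q_{t_0}(x)/N(t_0)}$$

*is tight under $\Pi$ and under $\Pi_f$ for every slow sequence. Moreover, $\Gamma=\Gamma[z^*]$ satisfies $\int\Theta^2d\Gamma\le C$. For each large fixed $K$, the density $d\Pi/d\Gamma$ lies in $[C_K^{-1},C_K]$ on $\{\Theta\le K\}$.*

*Proof.* Choose a smooth partition $\sum_\kappa\chi_\kappa^2=1$ of $\mathbb R^6$ by integer translates of a compactly supported function. Compose it with $(\sqrt N\,\Xi,\sqrt{Q_{t_0}(x)})$. Keep the indices whose supports $S_\kappa$ meet $\mathcal G$, and choose $z_\kappa\in S_\kappa\cap\mathcal G$. For these indices, $|\nabla\chi_\kappa|_*\le C$.

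For a slow sequence, put

$$\mathsf m_\kappa=\int\chi_\kappa^2g^2d\Pi,\qquad\mathsf e_\kappa=\int_{S_\kappa}(g^2+V/t_0)\,d\Pi.$$

By Lemma 6, $\sum\mathsf m_\kappa\to1$. By bounded overlap, $\sum\mathsf e_\kappa\le C$. Call $\kappa$ good if $0<\mathsf e_\kappa\le K\mathsf m_\kappa$. The other indices have total mass at most $C/K$.

Let $\kappa$ be good, and let $q$ be the value of $Q_{t_0}(x)$ at $z_\kappa$. For $F=\chi_\kappa g$, Lemmas 5 and 7 give

$$\int|\nabla F|_*^2d\Gamma[z_\kappa]\le C_K(1+t_0q)\int F^2d\Gamma[z_\kappa].$$

A probability density supported on a set of mass $\varpi$ has entropy at least $\log(1/\varpi)$. Thus (12) implies

$$\Gamma[z_\kappa](S_\kappa)\ge e^{-C_K(1+t_0q)}.$$

On the other hand, $\eta_{1j}\le4$ gives $\int e^{Q_{t_0}(x)/16}d\Gamma[z_\kappa]\le e^{CN(t_0)}$, so

$$\Gamma[z_\kappa](S_\kappa)\le e^{CN(t_0)-cq}.$$

Since $t_0\to0$, we get $q\le C_KN(t_0)$. Then (4) shows that $z_\kappa$ is $C_K$-consistent.

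Take $z^*$ to be such a point for the normalized indicator of $\mathcal X$. By Lemma 8, $\Theta\le C_K$ on all the good supports of any given slow sequence. This proves tightness under $\Pi_f$, and hence under $\Pi$.

Finally, $|\nabla\Theta|_*\le C$, and $\Theta$ is bounded on a set of $\Gamma$-mass at least $c$. By (12), $\int\Theta^2d\Gamma\le C$. For large $K$, both measures give $\{\Theta\le K\}$ mass at least $1/2$. Lemma 7 then gives the density bound. ∎

### A.5 Identification of the drift and compactness

Put $\zeta_j=(y_j-x_j)/\sqrt t$ and $\mathsf Df=(f(y)-f(x))/\sqrt t$. By (4) and (8), $\sqrt{t_0}F_j\to0$ in every $L^q(\Pi)$ with $q<\infty$. Taking $\psi$ in (9) to be an odd power of $y_j-x_j$ shows inductively that every moment of $\zeta_j$ is bounded. Taking $\psi=y_i-x_i$ gives

$$E_x\zeta_i\zeta_j\to\delta_{ij}\quad\text{in }L^2(\pi).\tag{14}$$

By (8), $|x-y|\to0$ in $\Pi$-probability. By Lemma 9 and the symmetry of $\Pi$, $r(x)/r(y)\to1$ in probability. By Lemmas 8 and 9, $H/d(y)\to\theta/2$ in probability. Proposition 2(d) therefore gives, for fixed $j$,

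$$F_j=\Big(\frac\beta2+o_P(1)\Big)\frac{y_j}{\lambda_j}.$$

For a vector field $b\in C_c^\infty(\mathbb R^J;\mathbb R^J)$, set

$$\bar b=\tfrac12(b(x)+b(y)),\qquad\nabla^*b=-\operatorname{div}b+\beta\sum_jb_jx_j/\lambda_j.$$

Symmetry and (9) give, whenever $\|f\|_\pi$ is bounded,

$$E[\mathsf Df\ \bar b\cdot\zeta]=E\big[f(x)\big(2\bar b\cdot F-\operatorname{div}b(y)\big)\big]=\int f\,\nabla^*b\,d\pi+o(1).\tag{15}$$

The last step uses convergence in $L^2(\Pi)$. This holds because $|y_j|\le C+C\sqrt{t_0}|\zeta_j|$ for $j\le J$ wherever $\bar b\ne0$, and $H/N$ has bounded moments.

**Lemma 10.** *The measures $\pi$ converge weakly on $\ell^2$ to $\gamma_\beta$. Every slow sequence has a subsequence that converges strongly to some $f_\infty\in L^2(\gamma_\beta)$, in the sense that*

$$\|f-\phi\|_\pi\to\|f_\infty-\phi\|_{\gamma_\beta}\quad\text{for every bounded continuous }\phi.$$

*Proof.* The marginals of $\Gamma$ are tight because $\eta_{1j}\le4$. By Lemma 9, so are the measures $\pi$. Taking $f=1$ in (15) shows that every limit annihilates all the functions $\nabla^*b$. This characterizes the finite-dimensional marginals of $\gamma_\beta$.

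Let $\chi$ be a cutoff in $\Theta$ that equals one on $\{\Theta\le K\}$, vanishes on $\{\Theta\ge2K\}$, and has $|\nabla\chi|_*\le C/K$. By Lemmas 5 and 9,

$$\int_{\Theta\le2K}\sum_{j>J}\lambda_j(\partial_jg)^2d\Gamma\le C_K\sum_{j>J}\lambda_j+o(1).\tag{16}$$

With $J=0$, inequality (12) shows that $(\chi g)^2$ is uniformly integrable under $\Gamma$, and hence under $\Pi$. Since $\Theta$ is tight under $\Pi_f$, the functions $g^2$ are uniformly integrable under $\pi$. It therefore suffices to treat the truncation $\tilde g$ of $g$ at a fixed level $\pm T$.

Put $F=\chi\tilde g$. Then $\|F-\tilde g\|_\Gamma^2\le CT^2/K^2$. Apply the Poincaré inequality to $F$ in the independent pairs $j>J$. Since $\tilde g$ depends only on $x$, we obtain

$$\big\|\tilde g-E_\Gamma[F\mid x_{\le J}]\big\|_\Gamma^2\le CT^2/K^2+C_K\sum_{j>J}\lambda_j+o(1).$$

Choose $K$ and then $J$ to make this small. By (16), $F$ has bounded Gaussian Sobolev norm, and so does its conditional expectation. That conditional expectation is therefore close to its Hermite expansion up to a fixed degree, whose coefficients are bounded.

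Pass to a subsequence along which these polynomials converge, and truncate the limit at $\pm T$. For any $\delta>0$, this gives a fixed bounded continuous $\phi$ with $\limsup\|\tilde g-\phi\|_\Gamma\le\delta$. By Lemma 9,

$$\|\tilde g-\phi\|_\pi^2\le C_{K'}\delta^2+4T^2\,\Pi(\Theta>K')+o(1).$$

Choose $K'$ first and $\delta$ second. A diagonal argument gives one subsequence along which $f$ is approximated arbitrarily well by fixed bounded continuous functions. These functions form a Cauchy sequence in $L^2(\gamma_\beta)$, and their limit is $f_\infty$. ∎

### A.6 Return to the original kernel

Let $K_\rho$ be (1) with bandwidth $\rho$, and define

$$\mathcal E(f)=\frac1{2Z}\iint K_\rho\,(f(x)-f(y))^2d\mu\,d\mu,\qquad\mathcal M(f)=\frac1Z\iint\rho(x)^2K_\rho\,f(x)^2d\mu\,d\mu.$$

Put $w_\infty=p_+^\theta p^\beta$.

**Proposition 11.**

- *(a) For a test function $\phi$, these two integrals restricted to $\mathcal X_{A_0}^2$ converge to $\frac14\int|\nabla\phi|^2w_\infty d\gamma_\beta$ and $\int\phi^2w_\infty d\gamma_\beta$.*
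- *(b) The $\ell$th min–max value of $\mathcal E/\mathcal M$, over functions vanishing outside $\mathcal X$, has lower limit at least $\Lambda_\ell$.*

*Proof.* Proposition 2(c) and the uniform continuity of $p$ give, uniformly on $\mathcal X$,

$$\log\frac{\rho(x)}{r(x)}=\frac{\log(p_+/p(x))+o(1)}{d(x)}.$$

On $\mathcal X^2$, we can therefore write $Z^{-1}e^{-|x-y|^2/\rho(x)\rho(y)}d\mu\,d\mu=w\,d\Pi$, where

$$c\le w\le Ce^{CH/N},\qquad w-w_\infty(x)\to0\text{ in }\Pi\text{-probability}.$$

By (8) and Jensen's inequality, $E_x[w^21_{\mathcal X}(y)]\le C$ for $x\in\mathcal X$. Also $\rho(x)\rho(y)\sim2t$ on $\mathcal X^2$, and $\Pi(\mathcal X_{A_0}^2)\to1$ by (6). Taylor expansion, (14) and Lemma 10 now prove (a).

For (b), we first check that $K_\rho\ge ce^{-H}/t$ for $x\in\mathcal X$ and all $y$. This is immediate if $\rho(y)\le3A\sqrt{t_0}$. Otherwise $\rho(y)\ge3\rho(x)$, and the Lipschitz property gives $c':=|x-y|^2/\rho(x)\ge\rho(y)$. The function $\varrho\mapsto e^{-c'/\varrho}/\varrho$ increases on $(0,c']$. We may thus lower $\rho(y)$ to $3A\sqrt{t_0}$, which proves the bound.

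For $f$ vanishing outside $\mathcal X$, it follows that

$$\mathcal E(f)\ge\tfrac14E[\tilde w(\mathsf Df)^2],\qquad\tilde w\ge c,\qquad\tilde w-w_\infty(x)\to0\text{ in probability}.$$

Pairs with $y\notin\mathcal X$ contribute at most $A^2t_0\mathcal E(f)$ to $\mathcal M(f)$. Hence

$$c\|f\|_\pi^2\le\mathcal M(f)\le C\|f\|_\pi^2+A^2t_0\mathcal E(f).$$

A sequence with $\mathcal M(f)=1$ and bounded $\mathcal E(f)$ is therefore slow after normalization. Along a subsequence it converges strongly to some $f_\infty$. The conditional bound on $w$ gives $\mathcal M(f)\to\int f_\infty^2w_\infty d\gamma_\beta$. Moreover,

$$4\mathcal E(f)\ge2E[\mathsf Df\ \bar b\cdot\zeta]-E\big[(\bar b\cdot\zeta)^2/\tilde w\big].$$

By (14) and (15),

$$4\liminf\mathcal E(f)\ge2\int f_\infty\nabla^*b\,d\gamma_\beta-\int\frac{|b|^2}{w_\infty}d\gamma_\beta.$$

By approximation, this holds for all polynomial fields with finitely many components. The Riesz theorem gives $f_\infty$ a weak gradient with

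$$\tfrac14\int|\nabla f_\infty|^2w_\infty d\gamma_\beta\le\liminf\mathcal E(f).$$

Its Hermite series then converges in the form norm, so $f_\infty$ lies in the form domain.

Apply this to $\mathcal M$-orthonormal bases of nearly minimizing $\ell$-dimensional spaces, and to their linear combinations. The limits span an $\ell$-dimensional space, and the min–max principle proves (b). ∎

## Appendix B Proof of the sampling estimates

All events below hold with probability tending to one. For every $J$, a ball of radius $\varrho$ has $\gamma$-mass at most $C_J\varrho^J$. Since $\mathcal X_{A_0}$ is nonempty, this gives

$$t_0\ge n^{-o(1)}.\tag{17}$$

### B.1 Replacing the empirical bandwidth

Denote the samples by $X_1,\dots,X_n$. Gaussian tails and binomial concentration give, for all $i$,

$$|X_i|\le C\sqrt{\log n},\qquad\mu(B(X_i,\sigma_i))=\frac kn\big(1+O(n^{-\epsilon/3})\big).$$

The function $\varrho\mapsto\log\gamma(B(x,\varrho))$ is concave, and it is at least $-\log2$ at $\varrho=|x|+C$. Its derivative is thus at least $1/(|x|+C)$ while the mass is below $1/6$. The same holds for $\mu$, up to the factor $p_-/p_+$. By (17),

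$$\sigma_i=\rho(X_i)(1+O(n^{-c})),\qquad W_{ij}=K_\rho(X_i,X_j)(1+O(n^{-c})).$$

The second estimate holds because every exponent in $K_\rho(X_i,X_j)$ is $O(t_0^{-1}\log n)$. Replacing $\sigma$ by $\rho$ thus changes the energy and mass forms by factors $1+o(1)$, uniformly over all vectors. We make this replacement.

Take $A_*=2A_0$. By Lemma 4, the median bandwidth lies between $(1-o(1))\sqrt{t_0}$ and $(1+o(1))A_0\sqrt{t_0}$. The set $I$ therefore contains every sample in $\mathcal X_{A_0}$, and none outside $\mathcal X=\mathcal X_{2AA_0}$. In particular, $|I|/n\to1$. We apply Appendix A with $2AA_0$ in place of $A$.

### B.2 Upper bounds

For a test function $\phi$, put $u_i=\phi(X_i)1_{i\in I}$. We claim that

$$\frac1{2n^2Z}\sum_{i,j}W_{ij}(u_i-u_j)^2\to\frac14\int|\nabla\phi|^2w_\infty d\gamma_\beta,\qquad\frac1{n^2Z}\sum_i\sigma_i^2D_{ii}u_i^2\to\int\phi^2w_\infty d\gamma_\beta.\tag{18}$$

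The pairs in $\mathcal X_{A_0}^2$ form U-statistics with bounded nonnegative kernels of mean $O(Z)$. Their normalized means converge by Proposition 11(a). Their normalized variances, and the diagonal terms, are $O(1/nZ)=O(1/k)$. By (6), the remaining pairs are dominated by a sum of normalized mean $O(t_0)$. This proves (18).

Test functions are a form core, so the min–max principle gives $\limsup\Lambda_\ell^{(n)}\le\Lambda_\ell$ in probability.

### B.3 Lower bounds

**Lemma 12.** *Let $T$ be a symmetric kernel whose operator norm on $L^2(\mu)$ is at most $2$. Suppose that*

$$|T|\le\mathsf B,\qquad\sup_x\int T(x,y)^2d\mu(y)\le\mathsf B,\qquad\mathsf B\le Cn^{1-\epsilon}.$$

*Then the $\ell$th largest eigenvalue of $T_n=(T(X_i,X_j)/n)$ exceeds the positive part of the corresponding min–max value of $T$ by at most $O_P(n^{-\epsilon/5})$.*

*Proof.* We use Rudelson's inequality [17], after symmetrization, in the following form. For independent copies $\xi_i$ of a random vector in a Hilbert space,

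$$\mathbb E\Big\|\frac1n\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi\otimes\xi\Big\|\le C\Big(\sqrt{\varkappa\,\|\mathbb E\,\xi\otimes\xi\|}+\varkappa\Big),\qquad\varkappa=\frac{\log n}n\,\mathbb E\max_i|\xi_i|^2.\tag{19}$$

Put $\delta=n^{-\epsilon/4}$. Split $T=T'+T''$, where $T'$ contains the eigenpairs $(\tau_a,\psi_a)$ with $|\tau_a|\ge\delta$. Bessel's inequality gives $\sum_a\tau_a^2\psi_a(x)^2\le\mathsf B$. Hence $\sum_a\psi_a^2\le\mathsf B/\delta^2$ and $|T'|\le\mathsf B/\delta$.

By (19), the empirical Gram matrix $\mathsf G$ of the $\psi_a$ is within $O_P(n^{-\epsilon/5})$ of the identity. The nonzero eigenvalues of $T'_n$ are those of $\mathsf G^{1/2}\operatorname{diag}(\tau_a)\mathsf G^{1/2}$. It remains to bound $\|T''_n\|$.

The diagonal of $T''_n$ is $O(\mathsf B/n\delta)$. Average over random bipartitions of the sample. This bounds the expected norm of the off-diagonal part by $4\mathbb E\|\tilde T\|$, where $\tilde T=(T''(X_i,Y_j)/n)$ and $(Y_j)$ is an independent sample.

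Given the $X_i$, apply (19) to $\xi_j=(T''(X_i,Y_j)/\sqrt n)_i$. Their second moment operator has the same norm as

$$\frac1n\sum_iT''(X_i,\cdot)\otimes T''(X_i,\cdot).$$

By a second use of (19), this norm has mean $O(\delta^2+\mathsf B\log n/n)$. Bernstein's inequality gives

$$\mathbb E\max_j|\xi_j|^2\le C\big(\mathsf B+\mathsf B^2\log n/(n\delta^2)\big)\le C\mathsf B.$$

Thus $\mathbb E\|\tilde T\|^2=O(\delta^2)$. ∎

Fix $\ell\ge2$ and $0<\Lambda<\Lambda_\ell$. For $x\in\mathcal X$, put

$$\mathcal D(x)=\int K_\rho(x,y)d\mu(y),\qquad\mathcal D_\Lambda(x)=(1-\Lambda\rho(x)^2)\mathcal D(x).$$

We have $K_\rho\le1/t_0$. Integrating over $B(x,\rho(x))$ gives $\mathcal D(x)\ge ck/(nt_0)$. Bernstein's inequality therefore gives $D_{ii}=n\mathcal D(X_i)(1+O(n^{-c}))$ for all samples in $\mathcal X$.

Define $T(x,y)=K_\rho(x,y)/\sqrt{\mathcal D_\Lambda(x)\mathcal D_\Lambda(y)}$ on $\mathcal X^2$, and $T=0$ elsewhere. By the preceding bounds and the Schur test, Lemma 12 applies with $\mathsf B=Cn/k$. For $h=\sqrt{\mathcal D_\Lambda}\,f$,

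$$Z\big(\mathcal E(f)-\Lambda\mathcal M(f)\big)=\|h\|_\mu^2-\langle h,Th\rangle_\mu,\qquad Z\mathcal M(f)\ge t_0\|h\|_\mu^2.$$

By Proposition 11(b), the $\ell$th largest eigenvalue of $T$ is at most $1-ct_0$. By Lemma 12 and (17), the same holds for $T_n$ with a smaller $c$.

For a vector $u$ supported on the samples in $\mathcal X$, put $h_i=\sqrt{\mathcal D_\Lambda(X_i)}\,u_i$. Then

$$\tfrac1nu^\top(D-W-\Lambda\Sigma^2D)u=(1+O(n^{-c}))|h|^2-h^\top T_nh.$$

Every $\ell$-dimensional space of such vectors contains one for which this is positive. Hence $\Lambda_\ell^{(n)}\ge\Lambda$. Since $\Lambda_1^{(n)}\ge0$, this completes part 1 of Theorem 1.

### B.4 Eigenvectors and total weight

The first limit in part 2 follows from (18). For the second, fix $q$ with $\Lambda_q<\Lambda_{q+1}$. Choose test functions within $\delta$, in the form norm, of the first $q$ limiting eigenfunctions.

Let $P'$ project onto the span of their sample values, and let $P$ project onto $u_1,\dots,u_q$. Expanding in the eigenbasis gives

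$$\tfrac12\big(\Lambda^{(n)}_{q+1}-\Lambda^{(n)}_q\big)\|P-P'\|_{\mathrm{HS}}^2\le\operatorname{tr}(\mathbf L_IP')-\operatorname{tr}(\mathbf L_IP).$$

By (18) and part 1, the right side is $O(\delta)+o_P(1)$. Letting $\delta\to0$ shows that $\|P\phi\|_n^2$ converges to the squared norm of the projection of $\phi$ onto the first $q$ limiting eigenfunctions. Subtracting these limits at consecutive spectral gaps proves part 2.

Finally, (18) with $\phi=1$ gives

$$\frac{\operatorname{Vol}(k)}{n^2Z}\to p_+^\theta\int p^\beta d\gamma_\beta.$$

The constant $p_+$ was an arbitrary upper bound for $p$. Replacing $(k,p_+)$ by $(2k,2p_+)$ leaves $m$ and $Z$ unchanged, and multiplies the limit by $2^\theta=2^{2-\beta}$. This proves part 3. ∎
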